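# An exact substitute for convexity in weakly convex monotone and smooth nondegenerate quasimonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For two classes of nonconvex bifunctions, defined on an open convex subset of a normed space of dimension at least two, we determine when the equilibrium problem is solvable on every compact convex set. The answer rests on a three-point sign property, which follows both from the convexity of the level sets and from the triangle inequality.

The first class consists of the monotone bifunctions which are uniformly weakly convex and lower semicontinuous in the second variable, with no continuity in the first. All their lower semicontinuous convex perturbations are solvable if and only if all their linear perturbations have the three-point sign property and the upper sign property of Castellani and Giuli. The second class consists of the continuous quasimonotone bifunctions whose derivative in the second variable is jointly continuous and does not vanish on the zero set. For them the three-point sign property alone is necessary and sufficient.

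In both classes it is enough to test solvability on triangles. Under relaxed $\mu$-quasimonotonicity with $\mu>0$, polytopes with a bounded number of vertices are never enough.

**Keywords** Equilibrium problems · Nonconvex bifunctions · Upper sign property · Three-point sign property · Quasimonotonicity

**Mathematics Subject Classification** 90C33 · 90C26 · 49J35

## 1 Introduction

Minimization problems, variational inequalities, saddle point problems and the choice of a best alternative under a nontransitive preference can all be written in the form

$$\text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0 \quad\text{for all } y\in K. \qquad \mathrm{EP}(f,K)$$

Since the work of Blum and Oettli [5] this is known as the equilibrium problem. Its companion is the Minty problem

$$\text{find } \bar x\in K \text{ such that } f(y,\bar x)\le 0 \quad\text{for all } y\in K. \qquad \mathrm{MEP}(f,K)$$

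We write $S(f,K)$ and $M(f,K)$ for the two solution sets.

There are two main existence theories for $\mathrm{EP}(f,K)$. The first goes back to Ky Fan [12] and relies on some convexity of $f(x,\cdot)$. Under generalized monotonicity one finds a Minty solution, typically by the KKM theorem, and then shows that it solves $\mathrm{EP}(f,K)$. Building on [2,13], Castellani and Giuli [6] gave this scheme a very economical form. They reduced continuity in the first variable to the upper sign property and its $\mu$-variant, and monotonicity to relaxed $\mu$-quasimonotonicity. Convexity, however, is still used twice: to produce local Minty solutions, and to pass from local to global solutions.

The second theory descends from the theorems of Weierstrass and Ekeland. It needs no convexity, but it requires the triangle inequality $f(x,y)\le f(x,z)+f(z,y)$ [3,8], or a weaker condition which still forbids cycles along which $f$ is negative [7,15]. This rules out even the variational inequality of a planar rotation.

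The gap between the two theories is visible in [6, Sect. 2.2]. There the bifunction $e^{x^2}(x^2-y^2)$ shows that pseudomonotonicity does not yield the KKM property. Nevertheless it has equilibria on every compact set, because it has the sign of $x^2-y^2$. One is led to ask which property of a monotone or quasimonotone bifunction is *equivalent* to solvability on every compact convex set.

The known converse results do not settle this. John [14] proved that an operator has Minty solutions on all compact convex sets exactly when it is properly quasimonotone. Bianchi and Pini [4] extended this to bifunctions which are quasiconvex and lower semicontinuous in the second variable, and showed that the equivalence fails for general bifunctions; see also [9]. The conditions in [10,16] dispense with convexity, but they postulate the existence of suitable points for every finite subset of $K$.

We answer the question for two classes of nonconvex bifunctions defined on an open convex set, by means of an implication which involves only three points.

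- For monotone bifunctions which are weakly convex and lower semicontinuous in the second variable, this three-point sign property and the upper sign property, imposed on all linear perturbations, characterize the solvability of all lower semicontinuous convex perturbations (Theorem 1).
- For smooth nondegenerate quasimonotone bifunctions, the three-point sign property alone characterizes solvability (Theorem 2).

In both cases, if existence fails on some compact convex set, of whatever dimension, then it already fails on a triangle. Neither the KKM theorem nor a global objective function is available here. The proofs rest instead on a gluing principle: under suitable conditions, a set is solvable as soon as two pieces which cover it are.

Section 2 introduces the two classes. Section 3 is about the three-point sign property and the gluing principle. Section 4 contains the existence theorems, followed by examples and a comparison with the literature.

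### 1.1 Notation

Throughout, $\mathbb X$ is a real normed space of dimension at least two, with dual $\mathbb X^*$. The set $\Omega\subseteq\mathbb X$ is nonempty, open and convex, and $f:\Omega\times\Omega\to\mathbb R$ satisfies $f(x,x)=0$ for every $x$. We put

$$\operatorname{lev}(f,x)=\{y\in\Omega: f(x,y)\le0\}.$$

Feasible sets are always nonempty, and $K$ is called *solvable* (for $f$) if $S(f,K)\ne\emptyset$. For a real function $\psi$ we set

$$f_\psi(x,y)=f(x,y)+\psi(y)-\psi(x).$$

In particular $f_p(x,y)=f(x,y)+\langle p,y-x\rangle$ for $p\in\mathbb X^*$.

A *polytope* is the convex hull of finitely many points. A *triangle* is the convex hull of three points, not necessarily distinct. A *strictly convex body* in $\mathbb R^n$ is a compact convex set whose interior is nonempty and contains the open segment $(x,y)$ between any two distinct points of the set. The Euclidean norm is $|\cdot|$. The letters $\alpha,\beta,\gamma$ always denote nonnegative numbers with sum one.

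## 2 Preliminaries: monotonicity and nonconvex bifunctions

### 2.1 Generalized monotonicity

The bifunction $f$ is called

- *monotone* if $f(x,y)+f(y,x)\le0$,
- *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$,
- *relaxed $\mu$-quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le\mu\|x-y\|^2$,

for all $x,y\in\Omega$. The last notion with $\mu=0$ is *quasimonotonicity*. If $f$ is monotone, then every $f_\psi$ is monotone, hence pseudomonotone. If $f$ is pseudomonotone, then $S(f,K)\subseteq M(f,K)$, and $f(x,y)>0$ implies $f(y,x)<0$.

**Definition 1** ([6, Definition 3]) The bifunction $f$ has the *upper sign property* if for every $x\in\Omega$ there is $r>0$ such that, for every $y\in\Omega$ with $\|y-x\|\le r$,

$$f(w,x)\le0\quad\forall w\in(x,y)\quad\Rightarrow\quad f(x,y)\ge0. \tag{1}$$

### 2.2 Two classes of nonconvex bifunctions

**Definition 2** The bifunction $f$ is *weakly convex* if there is $\sigma\ge0$ such that, for all $x,y,z\in\Omega$ and $t\in[0,1]$,

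$$f(x,(1-t)y+tz)\le(1-t)f(x,y)+tf(x,z)+\sigma t(1-t)\|y-z\|^2. \tag{2}$$

On a finite dimensional affine subspace, (2) holds for a Euclidean norm after changing $\sigma$. It then says that $f(x,\cdot)+\sigma|\cdot|^2$ is convex. Hence $f(x,\cdot)$ is locally Lipschitz on the finite dimensional sections of $\Omega$.

**Definition 3** The bifunction $f$ is *smooth* if it is continuous and the derivative $\nabla_2f(x,y)$ of $f(x,\cdot)$ at $y$ exists and is continuous on $\Omega\times\Omega$. It is moreover *nondegenerate* if $\nabla_2f(x,y)\ne0$ whenever $f(x,y)=0$.

No derivative in the first variable is required. For smooth $f$ we put $T(x)=\nabla_2f(x,x)$.

**Lemma 1** *Let $f$ be smooth, nondegenerate and quasimonotone.*

(i) *$f$ is pseudomonotone.*

(ii) *If $f(x,\cdot)\ge0$ on an open set, then $f(x,\cdot)>0$ there.*

(iii) *Let $K_j,K\subseteq\Omega$ be compact, with $K_j\to K$ in the Hausdorff metric, and let $x_j\in S(f,K_j)$. Then a subsequence of $\{x_j\}$ converges to a point of $S(f,K)$.*

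*Proof* If $f(x,y)=0$ and $f(y,x)>0$, nondegeneracy gives $y'$ near $y$ with $f(x,y')>0$ and $f(y',x)>0$, against quasimonotonicity. This proves (i). In (ii), a zero would be a local minimum of $f(x,\cdot)$, which nondegeneracy excludes. Assertion (iii) follows from the compactness of $K$ and the continuity of $f$. □

We shall use three standard facts.

(F1) A function $\psi$ on $\mathbb R^k$ is *strongly convex* if $\psi-m|\cdot|^2$ is convex for some $m>0$. In that case

$$\alpha\psi(x)+\beta\psi(y)+\gamma\psi(z)-\psi(\alpha x+\beta y+\gamma z)\ge m\alpha\gamma|x-z|^2. \tag{3}$$

Every continuous convex function on a polytope of $\mathbb R^k$ is a uniform limit there of strongly convex functions of class $C^\infty(\mathbb R^k)$. Indeed, one approximates it by a finite maximum of affine functions, mollifies, and adds $\varepsilon|\cdot|^2$.

(F2) Every monotone operator on $\mathbb R^k$ has a maximal monotone extension $A$. On the interior of its domain, $A$ is locally bounded and upper semicontinuous with compact convex values. The map $(I+A)^{-1}$ is everywhere defined and nonexpansive [18, Chap. 12].

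(F3) If $\Phi:\mathbb R^k\to\mathbb R^k$ is locally Lipschitz and $W$ is compact, then $W\cap\Phi^{-1}(p)$ is finite for almost every $p$. This follows from the area formula [11, Sect. 3.3].

## 3 The three-point sign property and its consequences

### 3.1 The definition

**Definition 4** A triple $(x,y,z)$ of points of $\Omega$ is *tied* if $f(x,z)=0$ and there is $c>0$ such that

$$f(x,w)\ge c\,\|w-x\|\,\|w-z\|,\qquad\forall w\in\operatorname{conv}\{x,y,z\}. \tag{4}$$

The bifunction $f$ has the *three-point sign property* if $f(z,y)\ge0$ for every tied triple $(x,y,z)$.

In the language of preferences, $x$ is indifferent to $z$ and strictly better than the rest of the triangle, and the conclusion is that $z$ is at least as good as $y$. Thus transitivity is requested only where convexity visibly fails. The basic hypothesis of each classical theory implies the property.

**Lemma 2** *If every set $\operatorname{lev}(f,x)$ is convex, or if $f$ satisfies the triangle inequality, then $f$ has the three-point sign property.*

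*Proof* Let $(x,y,z)$ be tied, so that $f(x,y)\ge0$. In the first case $[x,z]\subseteq\operatorname{lev}(f,x)$, and (4) forces $z=x$. In the second case $f(z,y)\ge f(x,y)-f(x,z)\ge0$. □

The next lemma gives two ways to recognize tied triples.

**Lemma 3** *Let $x\ne z$, $f(x,z)=0$ and $\Delta=\operatorname{conv}\{x,y,z\}$. The triple $(x,y,z)$ is tied in each of the following cases.*

(i) *There is $c>0$ such that $f(x,\alpha x+\beta y+\gamma z)\ge c(\beta+\alpha\gamma)$ for all $\alpha,\beta,\gamma$.*

(ii) *$f$ is smooth, $f(x,\cdot)>0$ on $\Delta\setminus\{x,z\}$, $\langle T(x),w-x\rangle>0$ for $w\in\Delta\setminus\{x\}$, and $\langle\nabla_2f(x,z),w-z\rangle>0$ for $w\in\Delta\setminus\{z\}$.*

*Proof* (i) If $D$ is the diameter of $\Delta$ and $w=\alpha x+\beta y+\gamma z$, then

$$\|w-x\|\,\|w-z\|\le D^2(\beta+\gamma)(\alpha+\beta)=D^2(\beta+\alpha\gamma).$$

(ii) The quotient $f(x,w)/(\|w-x\|\,\|w-z\|)$ is continuous and positive on $\Delta\setminus\{x,z\}$. The unit vectors pointing into $\Delta$ from $x$, or from $z$, form a compact set. Hence the quotient has a positive lower limit at both points. □

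### 3.2 Minty solutions and ties

In [6, Theorem 1] the upper sign property turns Minty solutions into local solutions, and a condition of semistrict quasiconvexity type makes them global. The three-point sign property can take over this second task.

**Lemma 4** *Let $f$ be weakly convex, and let every $f_p$, $p\in\mathbb X^*$, have the upper sign property and the three-point sign property. Let $x,y\in\Omega$ and let $\psi:[x,y]\to\mathbb R$ be convex. Then*

$$f_\psi(w,x)\le0\quad\forall w\in(x,y]\quad\Rightarrow\quad f_\psi(x,y)\ge0.$$

*In particular $M(f_\psi,K)\subseteq S(f_\psi,K)$ for every convex $K\subseteq\Omega$ and every convex $\psi:K\to\mathbb R$.*

*Proof* We may assume $x\ne y$. Put $w_t=x+t(y-x)$, and choose $p,q\in\mathbb X^*$ with $\langle p,y-x\rangle=\psi(y)-\psi(x)$ and $\langle q,y-x\rangle=1$. By the convexity of $\psi$,

$$f_p(w_t,x)\le f_\psi(w_t,x)\le0,\qquad\forall t\in(0,1].$$

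The function $a(t)=f_p(x,w_t)/t$ is continuous on $(0,1]$, and the upper sign property makes it nonnegative for small $t$.

Suppose that $a(1)=f_\psi(x,y)<0$, and fix $c\in(0,-a(1))$. Then $a(t)+ct$ attains a negative minimum at some $s\in(0,1]$. Put $\varepsilon=-a(s)>0$ and $g=f_{p+\varepsilon q}$. We have $g(x,w_s)=0$ and

$$g(x,w_t)=t\,(a(t)-a(s))\ge c\,t(s-t),\qquad\forall t\in(0,s].$$

So $(x,x,w_s)$ is tied for $g$, and $g(w_s,x)\ge0$. But $g(w_s,x)=f_p(w_s,x)-\varepsilon s<0$, a contradiction. □

The following notion is a relative of Sen's property $\beta$ in choice theory [19].

**Definition 5** A set $C$ is *tie-closed* for a bifunction $g$ if $x\in S(g,C)$, $z\in C$ and $g(x,z)=0$ imply $z\in S(g,C)$.

Even for linear monotone variational inequalities a convex set need not be tie-closed, as a planar rotation on a disc shows. A little curvature removes the obstruction.

**Lemma 5**

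(i) *Let $f$ be weakly convex and let every $f_p$ have the three-point sign property. If $Q\subseteq\Omega$ is a polytope and $\psi$ is strongly convex on its affine hull, then $Q$ is tie-closed for $f_\psi$.*

*In (ii) and (iii), let $\mathbb X=\mathbb R^n$ and let $f$ be smooth, nondegenerate and quasimonotone, with the three-point sign property.*

(ii) *Every strictly convex body $C\subseteq\Omega$ is tie-closed for $f$.*

(iii) *Let $U\subseteq\Omega$ be open and convex, with $\langle\nabla_2f,e_n\rangle\ge\kappa>0$ on $U\times U$, where $e_n$ is the last coordinate vector. Let $\psi$ be strongly convex on $\mathbb R^{n-1}$ and write $\hat x=(x,\psi(x))$. If $Q\subseteq\mathbb R^{n-1}$ is a polytope with $\hat x\in U$ for all $x\in Q$, then $Q$ is tie-closed for $g(x,y)=f(\hat x,\hat y)$.*

*Proof* (i) Let $x\in S(f_\psi,Q)$, let $z\in Q\setminus\{x\}$ satisfy $f_\psi(x,z)=0$, and let $y\in Q$. Fix a plane containing $x,y,z$. In this plane, $f(x,\cdot)$ has a Lipschitz constant $L\ge1$ on a convex neighbourhood of $\operatorname{conv}\{x,y,z\}$. Given $\varepsilon>0$, choose $y'$ in that neighbourhood, off the line through $x$ and $z$, with $L\|y'-y\|\le\varepsilon$. Choose $p\in\mathbb X^*$ with

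$$\langle p,z-x\rangle=\psi(z)-\psi(x),\qquad\langle p,y'-x\rangle=\psi(y)-\psi(x)+2\varepsilon.$$

Then $f_p(x,z)=0$. For $w=\alpha x+\beta y+\gamma z$, inequality (3) gives

$$\begin{aligned}f_p(x,\alpha x+\beta y'+\gamma z)&\ge f_\psi(x,w)+\alpha\psi(x)+\beta\psi(y)+\gamma\psi(z)-\psi(w)+\beta\varepsilon\\&\ge m\alpha\gamma|x-z|^2+\beta\varepsilon.\end{aligned}$$

By Lemma 3(i), $(x,y',z)$ is tied for $f_p$. Hence

$$0\le f_p(z,y')=f(z,y')+\psi(y)-\psi(z)+2\varepsilon.$$

Letting $\varepsilon\to0$ we obtain $f_\psi(z,y)\ge0$.

(ii) Let $x\in S(f,C)$, $z\in C\setminus\{x\}$ and $f(x,z)=0$. By Lemma 1(ii), $f(x,\cdot)>0$ on $\operatorname{int}C$. Both $x$ and $z$ minimize $f(x,\cdot)$ on $C$, so $T(x)$ and $\nabla_2f(x,z)$ are nonzero inner normals to $C$ at $x$ and $z$. By strict convexity, Lemma 3(ii) applies to $(x,y,z)$ for every $y\in\operatorname{int}C$. Thus $f(z,\cdot)\ge0$ on $\operatorname{int}C$, and hence on $C$.

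(iii) Let $x\in S(g,Q)$, $z\in Q\setminus\{x\}$, $g(x,z)=0$ and $y\in Q$. Take $\varepsilon>0$ with $\hat y+\varepsilon e_n\in U$, and put $w=\alpha x+\beta y+\gamma z$. By (3), the point

$$v=\alpha\hat x+\beta(\hat y+\varepsilon e_n)+\gamma\hat z$$

lies above $\hat w$ at height at least $\beta\varepsilon+m\alpha\gamma|x-z|^2$. Since $f(\hat x,\hat w)\ge0$, we get $f(\hat x,v)\ge\kappa(\beta\varepsilon+m\alpha\gamma|x-z|^2)$. By Lemma 3(i) the triple $(\hat x,\hat y+\varepsilon e_n,\hat z)$ is tied. So $f(\hat z,\hat y+\varepsilon e_n)\ge0$, and we let $\varepsilon\to0$. □

### 3.3 Gluing solvable sets

The next lemma is our replacement for the KKM theorem.

**Lemma 6** *Let $C\subseteq\mathbb R^k$ be compact and convex, and let $g:C\times C\to\mathbb R$ be pseudomonotone and continuous in the second variable. Let $h_1,h_2$ be continuous convex functions with $h_1+h_2\le0$ on $C$, and put*

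$$C_i(t)=\{y\in C:h_i(y)\le t\}.$$

*If $C_1(0)$ and $C_2(0)$ are solvable and all the sets $C_i(t)$, $t\ge0$, are tie-closed, then $C$ is solvable.*

*Proof* Take $x_i\in S(g,C_i(0))$ for $i=1,2$. We may assume that neither belongs to $S(g,C)$. Define

$$t_i=\inf\{h_i(y):y\in C,\ g(x_i,y)<0\}\ge0.$$

Then $x_i\in S(g,C_i(t_i))$. This is clear if $t_i=0$. If $t_i>0$, then $h_i(x_i)<t_i$, so $C_i(t_i)$ is the closure of $\{y\in C:h_i(y)<t_i\}$, on which $g(x_i,\cdot)\ge0$.

Let $z_i$ be a cluster point of a minimizing sequence for $t_i$. Then $h_i(z_i)=t_i$ and $g(x_i,z_i)\le0$. Hence $g(x_i,z_i)=0$, and tie-closedness gives $z_i\in S(g,C_i(t_i))$.

Since $h_2(z_1)\le-t_1\le t_2$, we have $z_1\in C_2(t_2)$. Likewise $z_2\in C_1(t_1)$. Therefore $g(z_1,z_2)\ge0$ and $g(z_2,z_1)\ge0$, and pseudomonotonicity yields $g(z_2,z_1)=0$. By tie-closedness again, $z_1\in S(g,C_2(t_2))$. Since $C=C_1(t_1)\cup C_2(t_2)$, we conclude that $z_1\in S(g,C)$. □

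Given affine functions $\ell_1,\dots,\ell_N$, the *cells* of a polytope $Q$ are the nonempty sets

$$\{y\in Q:s_j\ell_j(y)\le0\text{ for all }j\},\qquad s_j\in\{-1,1\}.$$

Given a bifunction on a polytope $P$, we call $a\in P$ *good* if all the polytopes contained in some neighbourhood of $a$ in $P$ are solvable.

**Lemma 7** *Let $P\subseteq\mathbb R^k$ be a polytope, and let $g:P\times P\to\mathbb R$ be pseudomonotone and continuous in the second variable. Assume that every polytope in $P$ is tie-closed.*

(i) *A polytope $Q\subseteq P$ is solvable if all its cells, for some finite family of affine functions, are solvable.*

(ii) *A polytope $Q\subseteq P$ is solvable if all its points are good.*

(iii) *Assume that all the polytopes in $P$ of dimension less than $k$ are solvable. Let $a\in P$, and suppose that there are a vector $d\ne0$ and a neighbourhood $V$ of $a$ in $P$ such that*

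$$g(x,y+\tau d)\le g(x,y)\quad\text{whenever }\tau\ge0\text{ and }x,\ y,\ y+\tau d\in V. \tag{5}$$

*Then $a$ is good.*

*Proof* For a single affine function $\ell$, either $Q$ is its only cell or Lemma 6 applies with $h_1=\ell$ and $h_2=-\ell$. Induction on the number of functions gives (i). Assertion (ii) follows from (i) and compactness, by using a sufficiently fine grid.

For (iii), let $Q=\{y:\langle v_j,y\rangle\le b_j,\ j=1,\dots,N\}$ be a polytope in $V$. Since $Q$ is bounded, the set $I=\{j:\langle v_j,d\rangle>0\}$ is nonempty. For $j\in I$ put

$$\tau_j(y)=\frac{b_j-\langle v_j,y\rangle}{\langle v_j,d\rangle}.$$

The differences $\tau_i-\tau_j$ are affine and invariant under translations along $d$. Let $C$ be a cell of $Q$ for these differences. Any two of the functions $\tau_j$ are comparable on $C$, so one of them, say $\tau_i$, is the smallest throughout $C$.

For every $y\in C$ we have $\tau_i(y)\ge0$, and the point $y+\tau_i(y)d$ belongs to $F=C\cap\{\tau_i=0\}$. This polytope has dimension less than $k$, so there is $x\in S(g,F)$. By (5),

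$$g(x,y)\ge g(x,y+\tau_i(y)d)\ge0,\qquad\forall y\in C.$$

Thus every cell is solvable, and (i) applies. □

## 4 Existence results

### 4.1 The monotone case

Our first theorem assumes neither differentiability nor any continuity in the first variable.

**Theorem 1** *Let $f$ be monotone and weakly convex, with $f(x,\cdot)$ lower semicontinuous for every $x\in\Omega$. The following are equivalent.*

(a) *$S(f_\psi,K)\ne\emptyset$ for every compact convex $K\subseteq\Omega$ and every lower semicontinuous convex $\psi:K\to\mathbb R$.*

(b) *$S(f_p,\Delta)\ne\emptyset$ for every triangle $\Delta\subseteq\Omega$ and every $p\in\mathbb X^*$.*

(c) *Every $f_p$, $p\in\mathbb X^*$, has the upper sign property and the three-point sign property.*

*Proof* Clearly (a) implies (b).

(b) ⇒ (c). Fix $p$ and put $g=f_p$. We first show that $g$ satisfies (1) for all $x\ne y$ in $\Omega$. Suppose that $g(w,x)\le0$ on $(x,y)$. Take $q\in\mathbb X^*$ with $\langle q,y-x\rangle>0$, a point $y'\in(x,y)$, and $\varepsilon>0$. By (b) there is $w\in S(g_{\varepsilon q},[x,y'])$, and

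$$0\le g(w,x)-\varepsilon\langle q,w-x\rangle$$

forces $w=x$. Hence $g(x,y')+\varepsilon\langle q,y'-x\rangle\ge0$. Letting $\varepsilon\to0$ and $y'\to y$ gives $g(x,y)\ge0$.

Now let $(x,y,z)$ be tied for $g$, and put $\Delta=\operatorname{conv}\{x,y,z\}$. We may assume $z\ne x$. Take $q$ with $\langle q,z-x\rangle<0$, and $w_\varepsilon\in S(g_{\varepsilon q},\Delta)$. Then $w_\varepsilon\ne x$, because $g_{\varepsilon q}(x,z)<0$. By monotonicity $g_{\varepsilon q}(x,w_\varepsilon)\le0$, so (4) gives

$$c\,\|w_\varepsilon-x\|\,\|w_\varepsilon-z\|\le g(x,w_\varepsilon)\le\varepsilon\|q\|\,\|w_\varepsilon-x\|.$$

Therefore $w_\varepsilon\to z$ as $\varepsilon\to0$. Since $w_\varepsilon\in M(g_{\varepsilon q},\Delta)$, we obtain $z\in M(g,\Delta)$. The first part now gives $g(z,y)\ge0$.

(c) ⇒ (a). The main task is to prove, by induction on $k$, that

$$S(f_\psi,P)\ne\emptyset\ \text{ for every polytope }P\subseteq\Omega\text{ of dimension }k\text{ and every continuous convex }\psi\text{ on }P. \tag{6}$$

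The case $k=0$ is trivial. Let $k\ge1$, identify the affine hull of $P$ with $\mathbb R^k$, and put $\Omega_k=\Omega\cap\mathbb R^k$. Let $\sigma$ be a constant for (2) in the Euclidean norm.

If $\psi_j\to\psi$ uniformly on $P$ and $x_j\in S(f_{\psi_j},P)$, then every cluster point of $\{x_j\}$ lies in $M(f_\psi,P)$, and so in $S(f_\psi,P)$ by Lemma 4. By (F1) we may therefore assume that $\psi$ is strongly convex and of class $C^\infty$. We are also free to add to it an arbitrarily small linear function.

*Step 1: reduction to finitely many stationary points.* For $x\in\Omega_k$ choose a subgradient $v(x)$, at the point $x$, of the convex function $f(x,\cdot)+\sigma|\cdot|^2$. Then

$$f(x,y)\ge\langle v(x),y-x\rangle-\sigma(|y|^2-|x|^2),\qquad\forall y\in\Omega_k. \tag{7}$$

Exchanging $x$ and $y$, adding, and using the monotonicity of $f$, we see that $v$ is a monotone operator. Let $A$ be a maximal monotone extension of $v$, and set

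$$G(x)=A(x)-2\sigma x+\nabla\psi(x),\qquad\Sigma=\{x\in P:0\in G(x)\}.$$

We use Minty's parametrization of the graph of $A$ (see [1]). By (F2), the map $R=(I+A)^{-1}$ is Lipschitz and the set $W=\{x+u:x\in P,\ u\in A(x)\}$ is compact. Put

$$\Phi(w)=w-(1+2\sigma)Rw+\nabla\psi(Rw).$$

If $x\in P$ and $-p\in G(x)$, then $x=Rw$ for some $w\in W$ with $\Phi(w)=-p$. By (F3), for almost every $p$ there are only finitely many such $x$. After adding a small linear function to $\psi$, we may thus assume that $\Sigma$ is finite.

Put $g=f_\psi$. By Lemma 5(i) and the induction hypothesis, all parts of Lemma 7 are available for $g$ on $P$.

*Step 2: every point of $P\setminus\Sigma$ is good.* Let $\xi(x)=v(x)-2\sigma x+\nabla\psi(x)\in G(x)$. From (7), the convexity of $\psi$ and the monotonicity of $g$ we get

$$\langle\xi(x),y-x\rangle-\sigma|y-x|^2\le g(x,y)\le\langle\xi(y),y-x\rangle+\sigma|y-x|^2. \tag{8}$$

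Let $a\in P\setminus\Sigma$. Separating $0$ from $G(a)$ and using (F2), we find a unit vector $d$, a number $\kappa>0$ and a ball in $\Omega_k$, with centre $a$ and radius $r$, on which $\xi$ is bounded and $\langle\xi,d\rangle\le-3\kappa$. Fix $\delta\in(0,r)$ with $\sigma\delta\le\kappa$. By (8),

$$\limsup_{x,y\to a}g(x,y+\delta d)\le-3\kappa\delta+\sigma\delta^2\le-2\kappa\delta,\qquad\liminf_{x,y\to a}g(x,y)\ge0.$$

Hence $g(x,y+\delta d)-g(x,y)\le-\kappa\delta$ for all $x,y$ in a neighbourhood $V$ of $a$ of diameter less than $\delta$. For such $x,y$ and for $\tau\in[0,\delta]$, weak convexity yields

$$g(x,y+\tau d)-g(x,y)\le-\kappa\tau+\sigma\tau\delta\le0.$$

So (5) holds, and $a$ is good.

*Step 3: removal of $\Sigma$.* Cut $P$ by one hyperplane through each point of $\Sigma$. By Lemma 7(i) it is enough to solve each cell $Q$, and by induction we may assume that $Q$ has dimension $k$. Then $\operatorname{int}Q$ misses $\Sigma$.

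Let $Q_j$ be an increasing sequence of polytopes with union $\operatorname{int}Q$. By Step 2 and Lemma 7(ii) there are $x_j\in S(g,Q_j)\subseteq M(g,Q_j)$. A cluster point $x\in Q$ of this sequence satisfies $g(w,x)\le0$ for every $w\in\operatorname{int}Q$. If $y\in\operatorname{int}Q$, then $(x,y]\subseteq\operatorname{int}Q$, and Lemma 4 gives $g(x,y)\ge0$. By the continuity of $g(x,\cdot)$, we have $x\in S(g,Q)$. This proves (6).

*Step 4: compact sets.* Let $K$ and $\psi$ be as in (a), and take $y_1,\dots,y_N\in K$. A real lower semicontinuous convex function is continuous on a polytope [17, Theorem 10.2]. So (6) provides a solution $x$ on $\operatorname{conv}\{y_1,\dots,y_N\}$, and $f_\psi(y_i,x)\le0$ for every $i$. Thus the closed sets

$$\{x\in K:f_\psi(y,x)\le0\},\qquad y\in K, \tag{9}$$

have the finite intersection property. Their intersection $M(f_\psi,K)$ is nonempty, and Lemma 4 concludes the proof. □

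The compactness of $K$ was used only to intersect the sets (9). Hence we also have the following result.

**Corollary 1** *Let $f$ satisfy the assumptions of Theorem 1 and condition (c). Let $K\subseteq\Omega$ be convex and let $\psi:K\to\mathbb R$ be lower semicontinuous and convex. If the sets (9) are weakly closed and one of them is weakly compact, then $S(f_\psi,K)=M(f_\psi,K)\ne\emptyset$.*

### 4.2 The quasimonotone case

Linear perturbations destroy quasimonotonicity, so Step 1 above is no longer available. We show instead that all small sets near a troublesome stationary point can be solved by comparison with a distant point.

In Lemmas 8 and 9, $\mathbb X=\mathbb R^n$ and $f$ is smooth, nondegenerate and quasimonotone, with the three-point sign property. We call a pair $(x,z)$ *transversal* if $f(x,z)=0$, $f(x,\cdot)>0$ on the open segment between $x$ and $z$, and

$$\langle T(x),z-x\rangle>0,\qquad\langle\nabla_2f(x,z),x-z\rangle>0.$$

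**Lemma 8** *If $(x,z)$ is transversal, then so is $(z,x)$.*

*Proof* Consider points $y$ of three kinds:

1. $y=z+\varepsilon v$, where $\langle\nabla_2f(x,z),v\rangle>0$ and $\varepsilon\downarrow0$;
2. $y=x+\varepsilon v$, where $\langle T(x),v\rangle>0$ and $\varepsilon\downarrow0$;
3. $y\to w$, where $w$ is a fixed point strictly between $x$ and $z$.

In each case $\Delta=\operatorname{conv}\{x,y,z\}$ converges to $[x,z]$. The directions of its edges at $x$ converge to directions on which $T(x)$ is positive. Those at $z$ converge to directions on which $\nabla_2f(x,z)$ is positive. By the continuity of $\nabla_2f$, there are fixed balls around $x$ and $z$ inside which $f(x,\cdot)$ is eventually positive on $\Delta\setminus\{x,z\}$. It is eventually positive on the rest of $\Delta$ because it is positive on the open segment. By Lemma 3(ii), $(x,y,z)$ is eventually tied, and so $f(z,y)\ge0$.

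The first kind shows that $T(z)$ is nonnegative on the half-space where $\nabla_2f(x,z)$ is positive. Being nonzero, $T(z)$ is a positive multiple of $\nabla_2f(x,z)$.

The second kind gives $f(z,x)\ge0$, hence $f(z,x)=0$ by Lemma 1(i). It then shows in the same way that $\nabla_2f(z,x)$ is a positive multiple of $T(x)$.

The third kind and Lemma 1(ii) give $f(z,w)>0$. Together these facts say that $(z,x)$ is transversal. □

**Lemma 9** *Let $x,y_0\in\Omega$ satisfy $\langle T(x),y_0-x\rangle>0$ and $f(x,y_0)<0$. Then all the compact convex sets in some neighbourhood of $x$ are solvable.*

*Proof* The set $Z=\{y\in\Omega\setminus\{x\}:f(x,y)=0\}$ is a $C^1$ hypersurface. Apply Sard's theorem to the map $y\mapsto(y-x)/|y-x|$ from $Z$ to the unit sphere, which has the same dimension. After moving $y_0$ slightly, we may assume that the ray from $x$ through $y_0$ is nowhere tangent to $Z$. Let $z$ be the first point of $Z$ on this ray. Then $(x,z)$ is transversal, and so is $(z,x)$ by Lemma 8.

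By continuity there are $\delta\in(0,1/4)$ and convex neighbourhoods $U$ of $z$ and $V$ of $x$ with the following property. For $u\in U$ and $y\in V$, the function $t\mapsto f(u,u+t(y-u))$ has positive derivative on $[0,\delta]$, positive values on $[\delta,1-\delta]$, and negative derivative on $[1-\delta,1]$. In particular,

$$f(u,y)\ge0\quad\Rightarrow\quad f(u,u+t(y-u))>0\quad\forall t\in(0,1). \tag{10}$$

Take $s\in(0,1)$ so small that $u_\pm=z\pm s(z-x)$ belong to $U$. Since $f(x,u_-)>0$, we have $f(u_-,x)<0$.

We claim that $f(u_+,x)>0$. Otherwise there is $t\in[1-\delta,1]$ such that $(u_+,w)$ is transversal, where $w=u_++t(x-u_+)\in[x,z)$. By Lemma 8, $(w,u_+)$ is transversal. As $z$ lies strictly between $w$ and $u_+$, we get $f(w,z)>0$, and hence $f(z,w)<0$. This contradicts the transversality of $(z,x)$.

Let $V'\subseteq V$ be a neighbourhood of $x$ on which $f(u_+,\cdot)>0>f(u_-,\cdot)$, and let $Q\subseteq V'$ be compact and convex. The continuous function $u\mapsto\min_Qf(u,\cdot)$ vanishes at some $u\in[u_-,u_+]$. Let $\bar x\in Q$ attain this minimum. We show that $\bar x\in S(f,Q)$.

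Take $y\in Q$ and $\lambda\in(0,1)$, and put $y_\lambda=y+\lambda(u-y)$ and $\Delta=\operatorname{conv}\{u,y_\lambda,\bar x\}$. We check the conditions of Lemma 3(ii).

- Every point of $\Delta\setminus\{u,\bar x\}$ lies strictly between $u$ and a point of $Q$. So $f(u,\cdot)$ is positive there, by (10).
- $T(u)$ is positive on $q-u$ for every $q\in Q$.
- $\nabla_2f(u,\bar x)$ is positive on $u-\bar x$ and nonnegative on $y-\bar x$. Hence it is positive on $y_\lambda-\bar x$.

Thus $(u,y_\lambda,\bar x)$ is tied, and $f(\bar x,y_\lambda)\ge0$. Letting $\lambda\to0$ gives $f(\bar x,y)\ge0$. □

We now return to an arbitrary normed space.

**Theorem 2** *Let $f$ be smooth, nondegenerate and quasimonotone. The following are equivalent.*

(a) *$S(f,K)\ne\emptyset$ for every compact convex $K\subseteq\Omega$.*

(b) *$S(f,\Delta)\ne\emptyset$ for every triangle $\Delta\subseteq\Omega$.*

(c) *$f$ has the three-point sign property.*

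*Proof* Clearly (a) implies (b).

(b) ⇒ (c). Suppose that $(x,y,z)$ is tied and $f(z,y)<0$. Then $z\ne x$. By nondegeneracy there are $z_j\to z$ with $f(x,z_j)<0$. Let $w_j$ be a solution on $\operatorname{conv}\{x,y,z_j\}$, and note that $w_j\ne x$.

By Lemma 1(iii) we may assume that $w_j$ converges to a solution $w$ on $\operatorname{conv}\{x,y,z\}$. From $f(w,x)\ge0$ we get $f(x,w)\le0$, so $w\in\{x,z\}$ by (4). Since $f(z,y)<0$, necessarily $w=x$.

By (4), $T(x)$ is positive on $z-x$, and also on $y-x$ unless $y=x$. The vector $w_j-x$ is a nonzero combination of $y-x$ and $z_j-x$ with nonnegative coefficients, and it tends to zero. The mean value theorem and the continuity of $\nabla_2f$ give $f(x,w_j)>0$ for large $j$. Then $f(w_j,x)<0$, a contradiction.

(c) ⇒ (a). *Step 1: reduction to finite dimension.* By Lemma 1(iii) it is enough to treat a polytope $K$. The zeros of $f$ in $K\times K$ form a compact set. Hence there is a finite dimensional subspace $E\supseteq K$, of dimension $n\ge2$, such that the restriction of $\nabla_2f$ to $E$ is nonzero at each of these zeros. By continuity and compactness, $f$ is nondegenerate on a convex open neighbourhood of $K$ in $E$. So we may assume that $\mathbb X=\mathbb R^n$.

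*Step 2: small sets are solvable.* Fix a point of $\Omega$. Since $T$ does not vanish, we can choose coordinates and an open ball $U\subseteq\Omega$ around this point so that $\langle\nabla_2f,e_n\rangle\ge\kappa>0$ on $U\times U$. We claim that every compact convex $K\subseteq U$ is solvable. Again we may take $K$ to be a polytope.

Let $P_0$ be the projection of $K$ on $\mathbb R^{n-1}$, and put $\psi_0(x)=\min\{s:(x,s)\in K\}$. Since $f(u,\cdot)$ increases along $e_n$, a solution on the graph of $\psi_0$ is a solution on $K$. By (F1) and Lemma 1(iii), it suffices to find a solution on the graph over $P_0$ of a strongly convex $\psi\in C^\infty$, this graph being contained in $U$.

Write $\hat x=(x,\psi(x))$ and $g(x,y)=f(\hat x,\hat y)$. The bifunction $g$ is pseudomonotone, and every polytope in $P_0$ is tie-closed for it by Lemma 5(iii).

Suppose that some polytope $P\subseteq P_0$ is not solvable for $g$. Choose it of least dimension $k\ge1$, and work in its affine hull. We show that every $a\in P$ is good, which contradicts Lemma 7(ii).

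If the derivative of $g(a,\cdot)$ at $a$ is negative in some direction $d$ parallel to $P$, then (5) holds near $a$ by continuity. So $a$ is good by Lemma 7(iii).

Otherwise $T(\hat a)$ vanishes on $(y-a,\langle\nabla\psi(a),y-a\rangle)$ for every $y\in P$. As $P$ is not solvable, there is $y\in P$ with $f(\hat a,\hat y)<0$. For this $y$,

$$\langle T(\hat a),\hat y-\hat a\rangle=\langle T(\hat a),e_n\rangle\,\big(\psi(y)-\psi(a)-\langle\nabla\psi(a),y-a\rangle\big)>0.$$

So Lemma 9 applies at $\hat a$. For every polytope $Q\subseteq P$ close enough to $a$, there is a solution $(x,s)$ for $f$ on $\operatorname{conv}\{\hat q:q\in Q\}$. Here $x\in Q$ and $s\ge\psi(x)$, and $f((x,s),\hat x)\ge0$ forces $s=\psi(x)$. Thus $x\in S(g,Q)$, and $a$ is good. The claim is proved.

*Step 3: bisection.* Strictly convex bodies are dense among the compact convex subsets of $\mathbb R^n$. So it is enough to solve a strictly convex body $K\subseteq\Omega$. By Step 2 and compactness, there is $\delta>0$ such that all compact convex subsets of $K$ of diameter less than $\delta$ are solvable. Fix $\rho$ with $|y|<\rho$ on $K$.

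Let $C\subseteq K$ be a strictly convex body which is not solvable. Suppose that the coordinate $y_i$ ranges on $C$ over an interval with midpoint $b$ and length $l$. Put

$$h_{1,2}(y)=\pm(y_i-b)+\frac{l}{6\rho^2}\,(|y|^2-\rho^2).$$

Then $h_1+h_2\le0$ on $C$. The sets $C\cap\{h_j\le t\}$, $t\ge0$, are strictly convex bodies, and so they are tie-closed by Lemma 5(ii). By Lemma 6, one of the two bodies $C\cap\{h_j\le0\}$ is not solvable. On it, $y_i$ ranges over an interval of length at most $2l/3$.

If $K$ were not solvable, repeating this construction in each coordinate would produce an unsolvable body in $K$ of diameter less than $\delta$, which is impossible. □

### 4.3 Examples and comparisons

We first give a problem which is covered by Theorem 1 and by neither classical theory. Below, $J$ is the counterclockwise rotation of $\mathbb R^2$ by a right angle.

*Example 1* Let $D$ be the open unit disc. Let $\chi\in C^\infty$ have compact support in $D$ and equal $1$ near the origin. Let $\varphi(x)=|x|^2+\theta(x)$, where $\theta\in C^\infty$ is nonnegative, is supported in $(3,0)+D$, and satisfies $\theta(3,0)=10$. Define

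$$f(x,y)=\varphi(y)-\varphi(x)+\varepsilon\chi(x)\chi(y)\langle Jx,y\rangle.$$

This bifunction is weakly convex. Every $f_p$ is continuous and skew-symmetric, so it is monotone and has the upper sign property. For small $\varepsilon>0$, Taylor's formula gives

$$f_p(x,w)\ge\langle T(x)+p,w-x\rangle+\tfrac12|w-x|^2,\qquad\forall x\in D,\ w\in\mathbb R^2. \tag{11}$$

Let $(x,y,z)$ be tied for $f_p$, with $z\ne x$. Then $\langle T(x)+p,z-x\rangle>0$ and $f_p(x,z)=0$, so (11) shows that $x\notin D$. Consequently $x$ and $z$ both minimize $\varphi+p$ on the triangle. If $z$ belonged to $D$, we would have

$$0=(\varphi+p)(x)-(\varphi+p)(z)\ge\langle\nabla\varphi(z)+p,x-z\rangle+|x-z|^2>0.$$

So $z\notin D$, and $f_p(z,y)=(\varphi+p)(y)-(\varphi+p)(z)\ge0$. Thus condition (c) of Theorem 1 holds.

On the other hand, for $x_1=(2,0)$, $x_2=(4,0)$ and their midpoint $\bar x$ we have $f(x_i,\bar x)>0>f(\bar x,x_i)$. Hence $\operatorname{lev}(f,x_2)$ is not convex, and $f$ is neither properly quasimonotone [4] nor diagonally quasiconvex [20]. Moreover $f$ is negative along the clockwise cycle of three equally spaced points on a small circle around the origin. This violates the conditions of [3,7,8,15].

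The next example shows that the quadratic relaxation of monotonicity used in [6] destroys the reduction to triangles, however small $\mu$ is.

*Example 2* Fix $\mu>0$ and an integer $N\ge3$. Take $c\in(0,1)$ with $2c\le\mu$, put $b=c/N$, and define on $\mathbb R^2$

$$f(x,y)=|x|^2-|y|^2+c|x-y|^2+b\langle Jx,y\rangle. \tag{12}$$

This bifunction is weakly convex, and $f(x,y)+f(y,x)=2c|x-y|^2$. So every $f_p$ is relaxed $\mu$-quasimonotone.

Let $P$ be a polytope with at most $N$ vertices, and suppose that no vertex solves $\mathrm{EP}(f_p,P)$. Since $f_p(x,\cdot)$ is concave, there is a cycle of vertices $x_1,\dots,x_r,x_{r+1}=x_1$, with $r\le N$, such that $f_p(x_i,x_{i+1})<0$ for every $i$. But, with $d_i=x_{i+1}-x_i$,

$$\sum_if_p(x_i,x_{i+1})=c\sum_i|d_i|^2+b\sum_i\langle J(x_i-x_1),d_i\rangle\ge c\sum_i|d_i|^2-b\Big(\sum_i|d_i|\Big)^2\ge0.$$

Hence every such $P$ is solvable for every $f_p$.

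The closed unit disc is not solvable for $f$. A solution $x$ would minimize the strictly concave function $f(x,\cdot)$ on the disc. Then $|x|=1$, and $T(x)=-2x+bJx$ would be parallel to $x$, which is false.

The bifunction $F((x,s),(y,t))=f(x,y)+t-s$ on $\mathbb R^3$ is smooth, nondegenerate and relaxed $\mu$-quasimonotone. By the same computations it is solvable on all polytopes with at most $N$ vertices, but not on the horizontal unit disc.

*Remark 1* Two further restrictions cannot be removed.

- Triangles cannot be replaced by segments. With $c=0$ and $b=1$ in (12), the bifunctions $f_p$ and $F$ are skew-symmetric and concave in the second variable. So one endpoint of each segment is a solution, while the disc is still not solvable for $f$ or $F$.
- Nondegeneracy cannot be dropped from Theorem 2. With $F$ as in Example 2, the bifunction $\min\{F,0\}^3$ is smooth and monotone, and it has the same solutions as $F$.

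We close by placing the theorems among the known results. Suppose that $f$ is monotone, convex and lower semicontinuous in the second variable, and upper hemicontinuous in the first. Then condition (c) of Theorem 1 holds by Lemma 2 and [6, Lemma 3]. So, for bifunctions defined on an open set, Theorem 1 contains the classical existence result for monotone problems on compact sets. By Lemma 2 it also covers $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ weakly convex and lower semicontinuous, and Example 1 lies outside both cases. In addition, it shows that the upper sign property, introduced in [6] as a sufficient condition, is necessary once linear perturbations are allowed.

Our theorems do not contain all the results of [6], which allow $\mu>0$, nonsmooth quasiconvex bifunctions, and bifunctions defined only on $K$. What they add is a necessary and sufficient condition, in two classes where the level sets need not be convex. We do not know whether triangles still suffice in Theorem 1 when weak convexity is replaced by mere continuity in the second variable.

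## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
3. Bianchi, M., Kassay, G., Pini, R.: Existence of equilibria via Ekeland's principle. J. Math. Anal. Appl. **305**, 502–512 (2005)
4. Bianchi, M., Pini, R.: A note on equilibrium problems with properly quasimonotone bifunctions. J. Glob. Optim. **20**, 67–76 (2001)
5. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
6. Castellani, M., Giuli, M.: Refinements of existence results for relaxed quasimonotone equilibrium problems. J. Glob. Optim. **57**, 1213–1227 (2013)
7. Castellani, M., Giuli, M.: Ekeland's principle for cyclically antimonotone equilibrium problems. Nonlinear Anal. Real World Appl. **32**, 213–228 (2016)
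8. Castellani, M., Pappalardo, M., Passacantando, M.: Existence results for nonconvex equilibrium problems. Optim. Methods Softw. **25**, 49–58 (2010)
9. Cotrina, J.: Quasi-equilibrium problems with generalized monotonicity. arXiv:1801.08581 (2018)
10. Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv:2002.04769 (2020)
11. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
12. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
13. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10**, 459–469 (2003)
14. John, R.: A note on Minty variational inequalities and generalized monotonicity. In: Hadjisavvas, N., Martínez-Legaz, J.E., Penot, J.-P. (eds.) Generalized Convexity and Generalized Monotonicity, pp. 240–246. Springer, Berlin (2001)
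15. Khanh, P.Q., Quan, N.H.: Versions of the Weierstrass theorem for bifunctions and solution existence in optimization. SIAM J. Optim. **29**, 1502–1523 (2019)
16. Nessah, R., Tian, G.: Existence of solution of minimax inequalities, equilibria in games and fixed points without convexity and compactness assumptions. J. Optim. Theory Appl. **157**, 75–95 (2013)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Sen, A.K.: Choice functions and revealed preference. Rev. Econ. Stud. **38**, 307–317 (1971)
20. Zhou, J.X., Chen, G.: Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities. J. Math. Anal. Appl. **132**, 213–225 (1988)
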